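# Stopping Brownian motion with higher moment constraints: $n$ points lose order $1/n$ in the worst case

Claude

*Autonomous unpublished manuscript*

We study optimal stopping of a Brownian motion when the $p$-th moment of the stopping time is constrained. For $p=1$ it is known that stopping at 3 points is enough. We show that for every other $p>0$ no finite number of points is enough: for the payoff $|x|^{2p}$, stopping at $n$ points loses at least a fraction $c/n$ of the value. For $p>1$ we prove a matching bound: for every nonnegative Borel payoff, randomized stopping at $n$ points loses at most a fraction $C/n$. The constants depend only on $p$.

## Introduction

Let $W$ be a one-dimensional Brownian motion, let $f:\mathbb R\to[0,\infty)$ be Borel, and let $p,T>0$. Consider the problem

$$\text{maximize } E[f(W_\tau)]\quad\text{subject to } E[\tau^p]\le T. \tag{0.1}$$

For $p=1$, Ankirchner, Kazi-Tani, Klein and Kruse [1] prove that the value does not change if $W_\tau$ is required to take at most 3 values. Their theorem covers regular one-dimensional diffusions, and they show that 3 cannot be replaced by 2.

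A bound on the mean still allows occasional very long waiting times, and the usual remedy is to bound a higher moment. We ask how much of the reduction in [1] survives this change.

The exact reduction fails for every $p\neq1$. For the single payoff $|x|^{2p}$, rules with $n$ stopping points miss a fraction of order at least $1/n$ of the value. For $p>1$ no nonnegative payoff behaves worse, however irregular it is. Thus the worst-case number of points needed for relative accuracy $\delta$ is at most 3 when $p=1$, and of exact order $1/\delta$ when $p>1$. For $p<1$ we prove only the lower bound.

The rate has a heuristic explanation. A nearly optimal rule may spread its budget over many spatial scales. Confining it to $\ell$ dyadic scales costs a fraction $\ell^{-2}$, and rounding to $n/\ell$ points per scale costs $(\ell/n)^2$. These errors balance at $\ell=\sqrt n$. The main difficulty is to confine the rule at quadratic cost for an arbitrary payoff. We do so by running the optimal rule with a slightly slow clock. Excursion theory shows that this has a second-order effect on the reward. Log-concavity of Wiener measure shows that it has a first-order effect on the probability of reaching large scales.

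The closest earlier work is [1]. It expresses the constraint as a linear condition on the law of $W_\tau$ and applies Winkler's theorem on extreme points of moment sets [18]. An application to sequential testing is given in [2]. The Lagrangian approach to constrained stopping goes back to Kennedy [12]. Dynamic programming is developed in [3], [5] and [6], and higher moment constraints appear in [5, Example 2.1]. Time-consistent solutions are studied in [8]. We know of no earlier estimate for the loss caused by using $n$ points when $p\ne1$.

Our lower bound refines the sharp moment inequality of Davis [10] and uses his special function. The underlying square-root boundaries were studied by Shepp [17]. Bañuelos and Osękowski [4] use special functions to prove stability of other martingale inequalities. The stopping sets in our upper bound are barriers in the sense of Root [15], whose connection with convex costs is due to Rost [16]. The two errors in the heuristic have counterparts in the IMS localization formula [9] and in quantization theory [11].

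Section 1 states the results and Section 2 proves the lower bound. Section 3 contains three estimates, which are combined into the upper bound in Section 4. Two auxiliary lemmas are proved in the appendix.

## 1. Stopping at finitely many points

Under $P^x$ the Brownian motion starts at $x$, and $P=P^0$. The filtration is the usual augmentation of the one generated by $W$ and an independent uniform variable known at time 0. Stopping times may therefore be randomized.

We call $\tau$ an *$n$-point time* if $E[\tau^p]<\infty$ and the law of $W_\tau$ is carried by at most $n$ points. Let $v(T)$ be the value of (0.1), and let $v_n(T)$ be the value over $n$-point times. Put

$$q=2p,\qquad \langle x\rangle=\max(1,|x|),\qquad M_\tau=\sup_{t\le\tau}\langle W_t\rangle,\qquad S_b=\inf\{t:|W_t|\ge b\}.$$

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ depend only on $p$. The Burkholder–Davis–Gundy (BDG) inequalities give

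$$E^x[\tau^{s/2}]\lesssim E^x[M_\tau^s]\lesssim\langle x\rangle^s+E^x[\tau^{s/2}], \tag{1.1}$$

uniformly for $s\in[q/2,2q]$.

Define $L\varphi=\frac12\varphi''-\frac12y\varphi'+p\varphi$. We single out a solution $\psi$ of $L\psi=0$ and a zero $z>0$ of $\psi$.

- For $p<1$, $\psi$ is the even solution with $\psi(0)=-1$. Its other even Taylor coefficients are positive, so it has a unique positive zero $z$.
- For $p>1$, $\psi(y)=e^{y^2/4}D_q(y)$, where $D_q$ is the parabolic cylinder function, and $z$ is its largest zero. Here $\psi(y)\sim y^q$ and $\psi'(y)\sim qy^{q-1}$ as $y\to\infty$.

Davis [10] proved that $z^q$ is the smallest constant for which $E|W_\tau|^q\le z^qE[\tau^p]$ holds for all stopping times. By Brownian scaling, $v(T)=z^qT$ for $f(x)=|x|^q$.

**Theorem 1.1.** *Let $p>0$, $p\neq1$. There is $c>0$ such that, for all $n\geq 1$ and all $n$-point times $\tau$,*

$$E|W_\tau|^q\le\Big(1-\frac cn\Big)z^qE[\tau^p].$$

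*In particular, $v_n(T)\le(1-c/n)v(T)$ for $f(x)=|x|^q$.*

**Theorem 1.2.** *Let $p>1$. There are $C$ and $n_0$ such that, for all Borel $f:\mathbb R\to[0,\infty)$, all $T>0$ and all $n\ge n_0$,*

$$v(T)\le\Big(1+\frac Cn\Big)v_n(T).$$

The two theorems together determine the order of the worst-case loss.

**Corollary 1.3.** *For $p>1$, $T>0$ and $n\ge1$,*

$$\frac cn\le\sup_f\Big(1-\frac{v_n(T)}{v(T)}\Big)\le\frac Cn,$$

*where $f$ ranges over nonnegative Borel payoffs with $0<v(T)<\infty$. The best constant in Davis's inequality for $n$-point times falls short of $z^q$ by an amount of exact order $1/n$.*

**Remark 1.4.** Problem (0.1) is the problem of stopping $X_t=W_{t^{1/p}}$ under the constraint $E[\tau]\le T$ of [1]. The process $X$ is a continuous Gaussian martingale and a time-inhomogeneous strong Markov process. Hence time-homogeneity cannot be dropped in [1], even if 3 is replaced by a finite number depending on the payoff.

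## 2. No finite number of points suffices

In this section $p\ne1$ and $Y_t=|W_t|/\sqrt t$. Let $\varphi$ be even, $C^1$ and piecewise $C^2$, with $L\varphi$ bounded and $\varphi(y)=O(\langle y\rangle^q)$. If $E[\tau^p]<\infty$, then Itô's formula, localization and (1.1) give

$$E[\tau^p\varphi(Y_\tau)]=E\int_0^\tau t^{p-1}L\varphi(Y_t)\,dt. \tag{2.1}$$

The variable on the left is read as 0 on $\{\tau=0\}$.

Set $\mathcal C=[0,z)$ if $p<1$ and $\mathcal C=(z,\infty)$ if $p>1$. Let $\mathcal S=[0,\infty)\setminus\mathcal C$, and put

$$G(y)=|y|^q-z^q,\qquad d(y)=\min(1,\operatorname{dist}(y,\mathcal S)).$$

The next lemma, proved in the appendix, records what we need about Davis's function.

**Lemma 2.1.** *There is a function $u$ admissible in (2.1) such that*

1. *$u=G$ on $\mathcal S$, and $u-G\gtrsim d^2$ on $\mathcal C$;*
2. *$Lu=0$ on $\mathcal C$, and $Lu\le-c$ in the interior of $\mathcal S$;*
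3. *$(p-1)u>0$ on $\mathcal C$.*

Suppose that $E[\tau^p]=1$, and let $\Delta>0$ satisfy $z^q-E|W_\tau|^q\le\Delta$. Applying (2.1) to $u$ yields

$$E[\tau^pd(Y_\tau)^2]+E\int_0^\tau t^{p-1}1_{\mathcal S}(Y_t)\,dt\lesssim\Delta. \tag{2.2}$$

We first show that such a stopping time spends only $O(\sqrt\Delta)$ of its budget on each scale.

**Lemma 2.2.** *There are $\Delta_0>0$ and a compact set $Q\subset\mathcal C$, depending only on $p$, with the following property. If $\Delta\le\Delta_0$, then $m(t)=t^pP[\tau>t,\,Y_t\in Q]$ satisfies*

$$\frac1{2p}\le\int_0^\infty m(t)\frac{dt}t\le\frac1p,\qquad \sup_{t>0}m(t)\lesssim\sqrt\Delta .$$

*Proof.* The measure $\nu(\cdot)=E\int_0^\tau t^{p-1}1_{\{Y_t\in\,\cdot\,\}}dt$ has mass $1/p$, and $\nu(\mathcal S)\lesssim\Delta$ by (2.2).

For small $\eta>0$, take the function with second derivative $1_{[z-\eta,z+\eta]}$ whose value and derivative vanish at $z$. Multiply it by a fixed smooth cutoff that equals 1 near $z$ and is supported in $(z/2,2z)$, and extend evenly. The resulting $\varphi$ satisfies $|\varphi|\lesssim\eta$ and $L\varphi\ge\frac121_{[z-\eta,z+\eta]}-C\eta$. Hence $\nu([z-\eta,z+\eta])\lesssim\eta$ by (2.1).

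For $p>1$ we also have

$$\nu((R,\infty))\le R^{2-q}E\int_0^\tau|W_t|^{q-2}dt\lesssim R^{2-q}.$$

The first assertion follows with $Q=\{y\in\mathcal C:|y-z|\ge\eta,\ y\le R\}$, for $\eta,\Delta_0$ small and $R$ large.

For the second assertion put $\bar u=\operatorname{sign}(p-1)u$ and $\delta=\sqrt\Delta$. Define

$$\Phi(r)=\begin{cases}0,&r\le-\delta,\\ (r+\delta)^2/(2\delta),&-\delta\le r\le0,\\ r+\delta/2,&r\ge0.\end{cases}$$

Then $\Phi(r)-r\Phi'(r)\le\delta/2$. The set $\{y\geq 0:-\delta\le\bar u(y)\le0\}$ lies in $\mathcal S$ and close to $z$. Therefore

$$L\Phi(\bar u)=\Phi'(\bar u)L\bar u+\tfrac12\Phi''(\bar u)(\bar u')^2+p\big(\Phi(\bar u)-\bar u\Phi'(\bar u)\big)\lesssim\delta+\delta^{-1}1_{\mathcal S}.$$

The function $\Phi(\bar u)$ is nonnegative and at least $\min_Q\bar u>0$ on $Q$. Applying (2.1) to $\tau\wedge t$ and using (2.2) gives $m(t)\lesssim\delta+\Delta/\delta=2\sqrt\Delta$. $\square$

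Next we bound the loss on a single scale.

**Lemma 2.3.** *Start $W$ at time 1 from $x$ with $|x|\in Q$. Let $\tau\ge1$ be a finite stopping time such that $|W_\tau|$ belongs to a finite set $\mathcal A$ having $k$ points in $[z/2,2z]$. Then*

$$E[d(Y_\tau)^2;\tau\le3]+E\int_1^{\tau\wedge3}1_{\mathcal S}(Y_t)\,dt\gtrsim(k+1)^{-2}.$$

*Proof.* Let $\sigma=\inf\{t\ge1:Y_t=z\}$. Uniformly in $x$, we have $P[\sigma\le2]\ge P[Y_2\in\mathcal S]\ge c_0>0$.

The time $\sigma$ has a uniformly bounded density on $[1,2]$. Indeed, $\log\sigma$ is the hitting time of $\{-z,z\}$ by the Ornstein–Uhlenbeck process $e^{-s/2}W_{e^s}$. Its Girsanov density with respect to Brownian motion up to time $s$ is at most $e^{(x^2+s)/4}$. The corresponding Brownian hitting time has a bounded density because $\operatorname{dist}(Q,z)>0$.

Since $|W_\sigma|=z\sqrt\sigma$, we can choose $\delta=c_1/(k+1)<\min(1,1/z,z/2)$ so that

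$$\Gamma=\{\sigma\le2,\ \operatorname{dist}(|W_\sigma|,\mathcal A)>\delta\}$$

has probability at least $c_0/2$. Note that the curves $\pm z\sqrt t$ move with speed at most $z/2$ for $t\ge1$.

Suppose first that $P[\Gamma,\tau\ge\sigma]\ge c_0/4$. On this event, $\tau$ cannot occur until $W$ has moved a distance $\delta$ from $W_\sigma$. With conditional probability bounded below, $W$ stays within $\delta$ of $W_\sigma$ during $[\sigma,\sigma+\delta^2]$ and is displaced by at least $\delta/2$ towards $\mathcal S$ throughout the second half of that interval. Then $Y$ spends time at least $\delta^2/2$ in $\mathcal S$ before $\tau\wedge3$. This proves the claim in the first case.

Otherwise $P[\Gamma,\tau<\sigma]\ge c_0/4$. Let $\eta\in(0,1)$ and consider the event $\{\tau<\sigma\wedge2,\ d(Y_\tau)\le\eta^2\delta\}$. Except with conditional probability $O(\eta)$, during the next $\eta^2\delta^2$ time units $W$ moves $2\eta^2\delta$ towards the nearby curve and stays within $\delta$ of $W_\tau$. It then crosses the curve, so $|W_\sigma-W_\tau|\le\delta$ and $\Gamma$ fails. For a sufficiently small fixed $\eta$ we conclude that

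$$P[\tau\le2,\ d(Y_\tau)>\eta^2\delta]\ge c_0/8,$$

which again proves the claim. $\square$

*Proof of Theorem 1.1.* By scaling, assume $E[\tau^p]=1$. It suffices to show that every $\Delta\le\Delta_0$ as above satisfies $\Delta\gtrsim1/n$.

Let $k(t)$ count the atoms of $|W_\tau|$ in $[z\sqrt t/2,2z\sqrt t]$. Then $\int_0^\infty k(t)\,dt/t\le n\log16$. Conditioning at time $t$ and rescaling Lemma 2.3 gives

$$\frac{m(t)}{(k(t)+1)^2}\lesssim t^pE[d(Y_\tau)^2;t<\tau\le3t]+t^{p-1}E\int_{t}^{3t}1_{\{s<\tau\}}1_{\mathcal S}(Y_s)\,ds.$$

By (2.2), the integral of the right-hand side against $dt/t$ is $O(\Delta)$. Lemma 2.2 and Hölder's inequality now yield

$$1\lesssim\Big(\int m\,\frac{dt}t\Big)^3\le\int\frac m{(k+1)^2}\frac{dt}t\,\Big(\int m\,(k+1)\frac{dt}t\Big)^2\lesssim\Delta\,(n\sqrt\Delta+1)^2 .$$

Hence $\Delta\gtrsim1/n$. $\square$

## 3. Rounding and slow clocks

From now on $p>1$. For a large integer $n$ write

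$$\gamma=n^{-1/2},\qquad\chi(s)=\max(s^\gamma,s^{-\gamma}).$$

For a given payoff and starting point, put $\Pi_\lambda(\tau)=E^x[f(W_\tau)-\lambda\tau^p]$. The first estimate says that a rule can be rounded cheaply if its budget is concentrated within about $1/\gamma$ scales of a level $b$.

**Lemma 3.1.** *Let $f$ be Borel with $0\le f(y)\le C_0\langle y\rangle^q$, and let $E^x[\tau^p]<\infty$. Constants may also depend on $C_0$.*

*(a) For each $\eta>0$ there is a stopping time $\tau'$ such that $W_{\tau'}$ takes finitely many values and $\Pi_1(\tau')\ge\Pi_1(\tau)-\eta$.*

*(b) If $n$ is large and $\langle x\rangle\le b\le\exp(n^{3/4})\langle x\rangle$, there is an $(n-1)$-point time $\tau'$ under $P^x$ with $E^x[(\tau')^p]\lesssim E^x[M_\tau^q]$ and*

$$\Pi_1(\tau')\ge\Pi_1(\tau)-\frac CnE^x[M_\tau^q\chi(M_\tau/b)].$$

*Proof.* Let $|F|\le1$ on $[-2,2]$ and $m\ge1$. We claim that there is a set of $O(m)$ points such that, at every $y\in[-1,1]$, some chord of $F$ with endpoints in this set has value at least $F(y)-2m^{-2}$. Degenerate chords are allowed.

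To see this, note that the concave envelope $\widehat F$ is 2-Lipschitz on $[-1,1]$. Divide $[-1,1]$ into $O(m)$ intervals of length at most $1/m$, inside each of which its slope varies by at most $1/m$. Linear interpolation at the nodes approximates $\widehat F$ within $m^{-2}$. At each node choose a chord of $F$ within $m^{-2}$ of $\widehat F$. The concave envelope of $F$ restricted to the endpoints of these chords is at least $\widehat F-2m^{-2}$ on $[-1,1]$. This proves the claim.

Let $R=\max(M_\tau,\sqrt\tau)$ and $j_0=\lceil\log_2\langle x\rangle\rceil$. Choose $j_1>j_0$ and integers $m_j\ge1$ for $j_0\le j\le j_1$. First truncate $\tau$ when $\max(|W_t|,\sqrt t)$ reaches $2^{j_1}$.

On the event $2^{j-1}<R\wedge2^{j_1}\le2^j$, the truncated rule stops at some $(t,y)$ with $t\le4^j$ and $|y|\le2^j$. Let $\rho$ be the exit time from a subinterval of $[-2^{j+1},2^{j+1}]$. The identity $\rho^p=p\int_0^\rho(\rho-s)^{p-1}ds$ and the Markov property give $E^y[\rho^p]\lesssim4^{j(p-1)}E^y[\rho]$. Consequently,

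$$E^y[(t+\rho)^p-t^p]\le C_12^{j(q-2)}E^y[\rho]=C_12^{j(q-2)}\big(E^y[W_\rho^2]-y^2\big).$$

Apply the claim, after rescaling, to $F(y)=f(y)-C_12^{j(q-2)}y^2$. Continue until $W$ reaches an endpoint of the selected chord. This uses $O(m_j)$ points and has conditional loss $O(2^{jq}m_j^{-2})$.

The resulting $\tau'$ uses $O(\sum m_j)$ points, satisfies $E^x[(\tau')^p]\lesssim E^x[R^q]$, and has

$$\Pi_1(\tau)-\Pi_1(\tau')\lesssim\sum_{j=j_0}^{j_1}m_j^{-2}E^x[R^q;2^{j-1}<R\le2^j]+E^x[R^q;R>2^{j_1-1}].$$

Taking $j_1$ and all $m_j$ large proves (a).

For (b), let $j_1$ be minimal with $(2^{j_1-1}/b)^\gamma\ge n$, and set $m_j=\lceil c_2\sqrt n\,\chi(2^j/b)^{-1/2}\rceil$. Then $\sum m_j\lesssim c_2n+n^{3/4}$. For $c_2$ small and $n$ large, at most $n-1$ points are used. The loss is $O(n^{-1}E^x[R^q\chi(R/b)])$. By (1.1) with $s=q$ and $s=q\pm\gamma$, we may replace $R$ by $M_\tau$. $\square$

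For the rest of this section let $f\ge0$ be continuous with compact support, and let $\lambda\in[1,2]$. Define

$$V(r,x)=\sup_\sigma E^x\big[f(W_\sigma)-\lambda((r+\sigma)^p-r^p)\big],\qquad B=\{(r,x):V(r,x)=f(x)\}.$$

The function $V\ge f$ is lower semicontinuous, and it is nonincreasing in $r$ because $p>1$. Hence $B$ is a *barrier*: it is closed, and $(r,x)\in B$ implies $(r',x)\in B$ for all $r'\ge r$.

By BDG, reaching the support of $f$ with probability $\pi$ costs at least $c\pi\operatorname{dist}(x,\operatorname{supp}f)^q$. Thus there is an $N$, depending on $f$, such that $B$ contains all $(r,x)$ with $|x|\ge N$. We may therefore absorb $W$ at $\pm N$, which gives the gain process an integrable supremum. By [14, Chapter I, Corollary 2.9], first entry into $B$ is optimal. In other words, with

$$\zeta_t(r)=\inf\{s\ge0:(r+s,W_{t+s})\in B\},$$

the time $\zeta_0(r)$ attains $V(r,x)$. Note that $\zeta_t(r)$ is nonincreasing in $r$.

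Fix $\varepsilon\in(0,1/2]$. For $b\in(0,\infty]$ define

$$\theta_b(t)=t-\varepsilon(t\wedge S_b),\qquad\tau_b=\inf\{t:(\theta_b(t),W_t)\in B\}.$$

This rule consults a slow clock until $|W|$ reaches $b$. Afterwards the clock runs at normal speed. We have $\tau_b\le\tau_\infty\le S_N$ and $\tau_b\wedge S_b=\tau_\infty\wedge S_b$.

**Lemma 3.2.** *For every starting point $x$ and every $b$,*

$$\Pi_\lambda(\tau_b)\ge V(0,x)-C\varepsilon^2E^x[\tau_b^p].$$

*Proof.* Write $\tau=\tau_b$ and $\kappa=\tau\wedge S_b$. The time $\kappa$ is itself the entry time of $(t,W_t)$ into a barrier. Since $\theta_b$ has slope at most 1,

$$t+\zeta_t((1-\varepsilon)t)\le\tau\quad\text{on }\{t<\kappa\}. \tag{3.1}$$

*Step 1: discrete resets.* Fix $h>0$ and an offset $o\in[0,h)$. For $i\geq1$ put $t_i=o+ih$ and $r_i=t_i-\varepsilon ih$. Starting with $\sigma_0=\zeta_0(0)$, set

$$\sigma_i=t_i+\zeta_{t_i}(r_i)\quad\text{on }A_i=\{t_i<\sigma_{i-1}\wedge S_b\},$$

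and $\sigma_i=\sigma_{i-1}$ otherwise. Each step sets the clock back by $\varepsilon h$. The events $A_i$ decrease, and $\sigma_{i-1}=t_i+\zeta_{t_i}(r_i+\varepsilon h)$ on $A_i$. By (3.1) and induction, $\sigma_{i-1}\le\sigma_i\le\tau$ and $A_i\subset\{t_i<\kappa\}$.

The clock used by $\sigma_\infty=\lim_i\sigma_i$ is at most $\theta_b+2\varepsilon h$. Since $B$ is closed, $\sigma_\infty\to\tau$ as $h\to0$, uniformly in $o$. By dominated convergence, it suffices to bound the average over $o$ of $\Pi_\lambda(\sigma_0)-\Pi_\lambda(\sigma_\infty)$, uniformly in $h$.

On $A_i$, put $\zeta=\zeta_{t_i}(r_i)$ and $\zeta'=\zeta_{t_i}(r_i+\varepsilon h)$. The duration $\zeta$ is optimal for the clock reading $r_i$, and $\zeta'$ is a competitor. The conditional loss at step $i$ is therefore at most the conditional expectation of

$$\lambda p\int_{\zeta'}^{\zeta}\big[(t_i+w)^{p-1}-(r_i+w)^{p-1}\big]dw\lesssim\varepsilon t_i\int_{\zeta'}^\zeta(t_i+w)^{p-2}dw.$$

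For $t\in2^{\mathbb Z}$ define

$$g_t(s,y)=E^y\int_0^{\zeta_0((1-\varepsilon)s)}(t+w)^{p-2}dw.$$

This function is nonnegative and nonincreasing in $s$. With $D=4\varepsilon h$ we have $(1-\varepsilon)t_i\le r_i$ and $r_i+\varepsilon h\le(1-\varepsilon)(t_i+D)$. Summing over $i$ and averaging over $o$, we bound the loss by

$$\frac{C\varepsilon}h\sum_{t\in2^{\mathbb Z}}tJ_t,\qquad J_t=E^x\int_t^{2t}1_{\{s<\kappa\}}\big[g_t(s,W_s)-g_t(s+D,W_s)\big]ds. \tag{3.2}$$

*Step 2: a bound on $J_t$.* Condition on the past at time $t/2$, on the event $\{\kappa>t/2\}$. Let $y_0=W_{t/2}$, let $H_y$ be the first visit to $y$ after $t/2$, and put $F_y(s)=P[H_y\le s,\,H_y<\kappa]$.

By the occupation formula and the strong Markov property at $H_y$, the expected occupation measure of $(s,W_s)$ before $\kappa$ has density at most

$$k(s,y)=E\big[(2\pi(s-H_y))^{-1/2};H_y<s\wedge\kappa\big].$$

Put $\omega(y)=1+(y-y_0)^2/t$. For $y\neq y_0$, Lemma A.1 gives $F_y'\lesssim t^{-1}\omega(y)F_y$ on $[3t/4,2t]$. Splitting according to whether $H_y\le3t/4$, we obtain

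$$k(s,y)\lesssim t^{-1/2}\omega(y)F_y(s),\qquad t\le s\le2t.$$

A nonnegative nonincreasing function $g$ satisfies $\int_H^\infty[g(s)-g(s+D)]ds\le Dg(H)$. Hence

$$\begin{aligned}\int_t^{2t}F_y(s)[g_t(s,y)-g_t(s+D,y)]\,ds&\le D\,E[g_t(H_y,y);H_y\le2t,\,H_y<\kappa]\\&\lesssim D\,E[\tau^{p-1};H_y\le2t].\end{aligned}$$

The last step uses (3.1) at $H_y$ and $\tau>t/2$.

Let $Z_t=1+t^{-1/2}\sup_{t/2\le s\le2t}|W_s-W_{t/2}|$. Then $\int t^{-1/2}\omega(y)1_{\{H_y\le2t\}}dy\lesssim Z_t^3$. Integrating in $y$ and removing the conditioning gives

$$J_t\lesssim\varepsilon h\,E^x[Z_t^3\tau^{p-1};\tau>t/2].$$

*Step 3: summation.* Distinguishing whether $Z_t^6\le\tau/t$, we find

$$tZ_t^3\tau^{p-1}\le t^{1/2}\tau^{p-1/2}+t^pZ_t^{6p-3}.$$

The variable $Z_t$ is independent of $\{\tau>t/2\}$, and its moments are finite and do not depend on $t$. Summing the geometric series over $t<2\tau$ bounds (3.2) by $C\varepsilon^2E^x[\tau^p]$. $\square$

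The last estimate compares the chances of reaching a distant level under the two clock speeds. For $e\in\{0,\varepsilon\}$ put

$$\pi_e(r,x,y)=P^x\big[(r+(1-e)t,W_t)\notin B\text{ for all }t<S_y\big].$$

This probability is nonincreasing in $r$. Let $\beta=(1-\varepsilon)^{-1/2}-1\in[\varepsilon/2,\varepsilon]$.

**Lemma 3.3.** *Let $b>0$, $|x|\le b$, $y\ge2b$, $r\ge0$ and $\eta\in(0,1]$. With $\pi^*=\max_\pm\pi_\varepsilon(0,\pm2b,y)$,*

$$\pi_0(r,x,y)\lesssim\big(\pi_\varepsilon(r,x,y)+\eta\pi^*\big)\big(\eta^{-1}(y/b)^{3/2}\pi^*\big)^\beta+e^{-cy/b}.$$

*Proof.* Call a continuous path $\xi$ with $\xi(0)\le y$ *successful* if it reaches $y$ and $(r+s,\xi(s))\notin B$ at all times before its first visit to $y$.

If $\xi$ is successful, $\xi'(0)\le y$, and $\xi'\ge\xi$ until $\xi$ reaches $y$, then $\xi'$ is successful. Indeed, suppose $\xi'$ meets $B$ at time $s$ and level $y'<y$ before reaching $y$. Then $\xi$ visits $y'$ at some time $s'\ge s$ before reaching $y$, and so it also meets $B$.

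Let $h(x)$ be the probability that $x+(1+\beta)W$ is successful under $P$. By Brownian scaling this is a success probability for the slow clock, so $h(x)\le\pi_\varepsilon(r,x,y)$. The function $h$ is nondecreasing by the preceding paragraph. It is also convex on $(-\infty,y]$. To see this, stop at the exit from an interval around $x$ and use that a later clock reading can only lower the success probability. Consequently,

$$h(x+\eta b)\le h(2b)\le\pi^*,\qquad h(x+\eta b)\le\pi_\varepsilon(r,x,y)+\eta\pi^*. \tag{3.3}$$

Put $t^*=y^3/b$. Let $E_1$ be the set of paths $\xi$ from 0 for which $x+\xi$ is successful by time $t^*$. Let $E_2$ be the set of paths from 0 that stay above $-\eta b$ until $t^*$. The reflection principle gives $P[E_2]\gtrsim\eta(b/y)^{3/2}$.

For $\xi_i\in E_i$, the path $x+\eta b+\xi_1+\beta\xi_2$ dominates $x+\xi_1$ until $t^*$, so it is successful. Wiener measure is log-concave [7]: for Borel sets $E_1,E_2$ and $\delta\in(0,1)$, a measurable set containing $(1-\delta)E_1+\delta E_2$ has probability at least $P[E_1]^{1-\delta}P[E_2]^\delta$. With $\delta=\beta/(1+\beta)$ we obtain

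$$P[E_1]\le h(x+\eta b)\Big(\frac{h(x+\eta b)}{P[E_2]}\Big)^\beta .$$

Insert (3.3), argue in the same way for the level $-y$, and add $P^x[S_y>t^*]\lesssim e^{-cy/b}$. $\square$

## 4. A matching bound for all payoffs

We first prove Theorem 1.2 in dual form for continuous payoffs with compact support.

**Proposition 4.1.** *Let $p>1$. There are $K$ and $n_1$, depending only on $p$, with the following property. Let $n\ge n_1$, and let $f\ge0$ be continuous with compact support. If*

$$E[f(W_\tau)]\le1+E[\tau^p] \tag{4.1}$$

*for all $n$-point times, then $E[f(W_\tau)]\le(1+K/n)(1+E[\tau^p])$ for all stopping times with $E[\tau^p]<\infty$.*

*Proof.* Applying (4.1) to $S_{|x|}$ gives $f(x)\lesssim\langle x\rangle^q$. Thus Lemma 3.1 applies with constants depending only on $p$. Use the notation of Section 3 with

$$\lambda=1+K/n,\qquad\varepsilon=64\gamma,\qquad\Theta=n^p,\qquad A=\Theta^{1/(2\gamma)}.$$

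Take $n$ large enough that $\lambda\le2$ and $\varepsilon\le1/2$. None of the constants $c,C$ below depends on $K$.

*Step 1: the starting point.* Put $I_x(y)=E^x[(M_{\tau_\infty}\wedge y)^q]$. Call $x$ a *growth point* if

$$I_x(A\langle x\rangle)\ge\Theta^2\langle x\rangle^q.$$

Growth points form a bounded set, since $\tau_\infty=0$ when $|x|\ge N$. If there are none, set $x_0=0$. Otherwise choose a growth point $x_0$ such that no $x$ with $|x|\ge2\langle x_0\rangle$ is a growth point. Write $a=\langle x_0\rangle$ and $I=I_{x_0}$.

Let $|x|\ge2a$ and $y_k=A^k|x|$. Restarting the clock at 0 can only delay stopping. The strong Markov property at the times $S_{y_k}$ therefore gives

$$y_k^qP^x[M_{\tau_\infty}\ge y_k]\le\Theta^{2k}|x|^q,\qquad I_x(y_{k+1})\le\sum_{i=0}^k\Theta^{2i+2}|x|^q.$$

It follows that

$$I_x(y)\le2\Theta^2|x|^q(y/|x|)^{4\gamma},\qquad y\ge|x|\ge2a. \tag{4.2}$$

Restarting at $S_{2a}$ also gives $I(y)\lesssim\Theta^2a^q(y/a)^{4\gamma}$ for $y\ge2a$.

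*Step 2: the switching level.* Let

$$w(y)=\max\big\{(y/(Aa))^{2\gamma},\,(y/(Aa))^{6\gamma}\big\}.$$

The function $I$ is bounded and continuous, and $I(y)=y^q$ for $y\le a$. Hence $I/w$ attains its maximum on $(0,\infty)$ at some $b\ge a$. With $J=I(b)$,

$$I(y)\le J(y/b)^{2\gamma}\quad(y\le b),\qquad I(y)\le J(y/b)^{6\gamma}\quad(y\ge b). \tag{4.3}$$

Moreover, $J\ge w(b)I(Aa)\ge I(Aa)/\Theta$. Thus

$$J\ge n^pa^q\quad\text{if }x_0\text{ is a growth point}. \tag{4.4}$$

If $b\ge Aa$, then $I(Aa)\geq a^q$ and Step 1 give

$$(b/(Aa))^{6\gamma}\le J/I(Aa)\lesssim\Theta^4(b/(Aa))^{4\gamma}.$$

In all cases $\log(b/a)\lesssim\sqrt n\log n$, so $b$ is admissible in Lemma 3.1(b) for large $n$.

*Step 3: concentration around $b$.* Let $\tau=\tau_b$, started from $x_0$. We claim that

$$E^{x_0}[M_\tau^q\chi(M_\tau/b)]\lesssim J. \tag{4.5}$$

For $y\ge2b$, apply Lemma 3.3 at time $S_b$ with $\eta=\gamma\Theta^{-2}$. By (4.2) and Markov's inequality, $\pi^*\lesssim\Theta^2(b/y)^{q-4\gamma}$. We have $q-4\gamma-\frac32\ge\frac14$ and $\beta\ge32\gamma$, while $(\Theta^4/\gamma)^\beta$ is bounded in $n$. Hence

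$$\big(\eta^{-1}(y/b)^{3/2}\pi^*\big)^\beta\lesssim(b/y)^{8\gamma}.$$

Since $P^{x_0}[S_b\le\tau]\le Jb^{-q}$, we obtain

$$P^{x_0}[M_\tau\ge y]\lesssim(b/y)^{8\gamma}P^{x_0}[M_{\tau_\infty}\ge y]+Jb^{-q}\big(\gamma(b/y)^{q+4\gamma}+e^{-cy/b}\big).$$

This also holds for $b\le y\le2b$, because $\tau\le\tau_\infty$.

Now $dI(y)=qy^{q-1}P^{x_0}[M_{\tau_\infty}\ge y]\,dy$. Integrating the tail probabilities bounds the left side of (4.5) by a constant times

$$\int_0^b(b/y)^\gamma\,dI(y)+\int_b^\infty(b/y)^{7\gamma}\,dI(y)+J.$$

Integration by parts and (4.3) bound the two integrals by $2J$ and $7J$. This proves (4.5).

We also have $J=E^{x_0}[(M_\tau\wedge b)^q]$. Together with (1.1) and (4.5), this gives

$$E^{x_0}[\tau^p]\lesssim J\lesssim a^q+E^{x_0}[\tau^p]. \tag{4.6}$$

*Step 4: rounding.* Combine Lemma 3.1(b), Lemma 3.2, (4.5) and (4.6), and recall that $\varepsilon^2\lesssim1/n$. We obtain an $(n-1)$-point time $\tau'$ under $P^{x_0}$ with $E^{x_0}[(\tau')^p]\lesssim J$ and

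$$\Pi_1(\tau')\ge V(0,x_0)+\frac KnE^{x_0}[\tau^p]-\frac CnJ. \tag{4.7}$$

Suppose that $x_0$ is a growth point. Then (4.4) and (4.6) imply $E^{x_0}[\tau^p]\gtrsim J$ for large $n$. Since $V\ge0$, we get $\Pi_1(\tau')\ge(cK-C)J/n$.

Start from 0 and wait until $\rho=S_{|x_0|}$. If $W_\rho=x_0$, which has probability at least $1/2$, continue with $\tau'$. Otherwise stop. This is an $n$-point time. By (4.4), $\|\rho\|_p\lesssim a^2\le J^{1/p}/n$. Minkowski's inequality shows that the initial wait adds only $O(J/n)$ to the $p$-th moment. Thus (4.1) implies, with new constants,

$$1\ge(cK-C)J/n.$$

Since $J/n\ge1$, this is false for sufficiently large $K$.

For such $K$ there is therefore no growth point, so $x_0=0$ and $a=1$. Now (4.1), (4.6) and (4.7) give

$$1\ge V(0,0)+\frac{K-C}nE[\tau^p]-\frac Cn.$$

Taking also $K\ge C$, we find $V(0,0)\le1+K/n=\lambda$. By the definition of $V$, this is the assertion. $\square$

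*Proof of Theorem 1.2.* Let $k=\lfloor n/6\rfloor\ge n_1$ and $\Lambda=(1+1/k)(1+K/k)$. We first show that if a Borel function $f\ge0$ satisfies (4.1) for all $2k$-point times, then

$$E[f(W_\tau)]\le\Lambda(1+E[\tau^p])\quad\text{whenever }E[\tau^p]<\infty. \tag{4.8}$$

Let $\mathcal A\subset\mathbb R$ be finite, and let $\eta>0$ be less than half its smallest gap. Put

$$\tilde f(y)=\sum_{x\in\mathcal A}f(x)\big(1-|y-x|/\eta\big)^+ .$$

Extend a $k$-point time $\tau$ as follows. If $0<|W_\tau-x|<\eta$ for some $x\in\mathcal A$, continue until $W$ reaches $\{x-\eta,x,x+\eta\}$. The result is a $2k$-point time $\tau'$ with

$$E[f(W_{\tau'})]\ge E[\tilde f(W_\tau)],\qquad\|\tau'\|_p\le\|\tau\|_p+C\eta^2.$$

For small $\eta$, the function $\tilde f/(1+1/k)$ therefore satisfies (4.1) for all $k$-point times. Proposition 4.1 gives (4.8) whenever $W_\tau\in\mathcal A$. As before, $f(x)\lesssim\langle x\rangle^q$. Lemma 3.1(a), applied to $f/\Lambda$, now gives (4.8) in general.

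Finally, let $f\ge0$ be any Borel payoff. We may assume $v_n(T)<\infty$. Let $\hat v(s)$ be the supremum of the expected payoff over finite mixtures of $2k$-point times with $p$-th moment at most $s$. This function is nonnegative, nondecreasing and concave. By Carathéodory's theorem in the plane, mixtures of three times suffice. Such mixtures use at most $6k\le n$ points, so $\hat v(T)\le v_n(T)$.

Given $\eta>0$, a slightly raised supporting line at $T$ provides $\alpha_0,\alpha_1>0$ with

$$\hat v(s)\le\alpha_0+\alpha_1s\quad(s\ge0),\qquad\alpha_0+\alpha_1T\le v_n(T)+\eta.$$

By Brownian scaling, $x\mapsto f((\alpha_0/\alpha_1)^{1/q}x)/\alpha_0$ satisfies (4.1) for all $2k$-point times. Applying (4.8) and scaling back yields

$$v(T)\le\Lambda(\alpha_0+\alpha_1T)\le\Lambda(v_n(T)+\eta).$$

Let $\eta\to0$ and note that $\Lambda\le1+C/n$. $\square$

## A. Proofs of the auxiliary lemmas

*Proof of Lemma 2.1.* The zero $z$ is simple and $\psi'(z)>0$. Put $\alpha=G'(z)/\psi'(z)$. Let $u=\alpha\psi$ on $\mathcal C$ and $u=G$ on $\mathcal S$, and extend $u$ evenly. This function is admissible in (2.1) and satisfies property 3.

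For $y>0$ we have $LG(y)=p((q-1)y^{q-2}-z^q)$. The weighted Wronskian $\mathcal W=e^{-y^2/2}(G'\psi-G\psi')$ satisfies

$$\mathcal W(z)=0,\qquad\mathcal W'=2e^{-y^2/2}\psi\,LG.$$

There are three cases.

- If $q>2$, then $LG$ is strictly increasing, $\psi>0$ on $(z,\infty)$ and $\mathcal W(\infty)=0$. Hence $LG$ changes sign in $(z,\infty)$.
- If $1<q<2$, then $LG$ is strictly decreasing, $\psi<0$ on $(0,z)$ and $\mathcal W(0)=0$. Hence $LG$ changes sign in $(0,z)$.
- If $q\le1$, then $LG\le-pz^q$ everywhere, and $\psi<0$ on $(0,z)$.

In each case $LG\le-c$ on $\mathcal S$, which gives property 2. In each case we also have $\mathcal W<0$ between the endpoints of $\mathcal C$.

Thus $G/\psi$ is strictly decreasing on $\mathcal C$, with limit $\alpha$ at $z$. Taking the sign of $\psi$ into account gives $u-G>0$ on $\mathcal C$. For $p>1$ this difference tends to infinity as $y\to\infty$. At $z$ it vanishes together with its derivative, and its second derivative from within $\mathcal C$ equals $-2LG(z)>0$. Property 1 follows. $\square$

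**Lemma A.1.** *Let $\kappa$ be the entry time of $(t,W_t)$ into a barrier. Let $H$ be the hitting time of a point at distance $\ell>0$ from $W_0$. Then $F(t)=P[H\le t,\,H<\kappa]$ is absolutely continuous, and for almost every $t>0$,*

$$t^2F'(t)\le\Big(\ell\sqrt{\frac t{2\pi}}+\frac{\ell^2}2\Big)F(t).$$

*Proof.* Absolute continuity follows from that of the law of $H$. By reflection, assume that the target lies above $W_0$.

The excursions below the running maximum before $H$ form a Poisson process $\Xi$. Their durations have intensity $\mu(ds)=\ell(2\pi)^{-1/2}s^{-3/2}ds$ and sum to $H$. Deleting an excursion makes all subsequent visits occur earlier. By the barrier property, deletion preserves the event $\Gamma=\{H<\kappa\}$.

The multivariate Mecke formula [13, Theorem 4.4] states that, for a Poisson process with intensity $\mathbf n$ and a measurable $\Psi\ge0$,

$$E\sum_{e_1,\dots,e_j\in\Xi\text{ distinct}}\Psi(e_1,\dots,e_j,\Xi)=\int E\Big[\Psi\Big(e_1,\dots,e_j,\Xi+\sum_i\delta_{e_i}\Big)\Big]d\mathbf n^{\otimes j}.$$

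Expand $H^2$ as a sum over single excursions and ordered pairs of distinct excursions. Adding excursions can only decrease $1_\Gamma$. For Borel $\varphi\ge0$ we therefore get

$$\begin{aligned}E[H^2\varphi(H);\Gamma]&\le\int s^2E[\varphi(H+s);\Gamma]\,\mu(ds)+\iint ss'E[\varphi(H+s+s');\Gamma]\,\mu(ds)\mu(ds')\\&=\int_0^\infty\Big(\ell\sqrt{\frac s{2\pi}}+\frac{\ell^2}2\Big)E[\varphi(H+s);\Gamma]\,ds.\end{aligned}$$

Substituting $t=H+s$ and using $s\le t$ proves the claim. $\square$

## References

[1] S. Ankirchner, N. Kazi-Tani, M. Klein, and T. Kruse. Stopping with expectation constraints: 3 points suffice. *Electron. J. Probab.*, 24, 2019. Preprint hal-01525439, 2017.

[2] S. Ankirchner and M. Klein. Bayesian sequential testing with expectation constraints. *ESAIM Control Optim. Calc. Var.*, 26:51, 2020.

[3] S. Ankirchner, M. Klein, and T. Kruse. A verification theorem for optimal stopping problems with expectation constraints. *Appl. Math. Optim.*, 79:145–177, 2019.

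[4] R. Bañuelos and A. Osękowski. Stability in Burkholder's differentially subordinate martingales inequalities and applications to Fourier multipliers. arXiv:1609.08672, 2016.

[5] E. Bayraktar and S. Yao. Dynamic programming principles for optimal stopping with expectation constraint. arXiv:1708.02192, 2017.

[6] E. Bayraktar and S. Yao. Optimal stopping with expectation constraints. *Ann. Appl. Probab.*, 34:917–959, 2024.

[7] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.

[8] S. Christensen, M. Klein, and B. Schultz. On the time consistent solution to optimal stopping problems with expectation constraint. *Appl. Math. Optim.*, 91:11, 2025.

[9] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

[10] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 43:697–704, 1976.

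[11] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[12] D. P. Kennedy. On a constrained optimal stopping problem. *J. Appl. Probab.*, 19:631–641, 1982.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] G. Peskir and A. Shiryaev. *Optimal Stopping and Free-Boundary Problems*. Birkhäuser, 2006.

[15] D. H. Root. The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.*, 40:715–718, 1969.

[16] H. Rost. Skorokhod stopping times of minimal variance. In *Séminaire de Probabilités X*, pages 194–208. Springer, 1976.

[17] L. A. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.*, 38:1912–1914, 1967.

[18] G. Winkler. Extreme points of moment sets. *Math. Oper. Res.*, 13:581–587, 1988.
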